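\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\mathrm{Fix}}

\title{Local Fixed-Point Methods with the Exact Optimal Rate\\ and Square-Root Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many federated algorithms seek a fixed point of an average of nonexpansive operators, each of which is held by one node. On a single machine, the smallest residual that can be guaranteed after $N$ evaluations is exactly $2D/(N+1)$, where $D$ is the initial distance to a solution. We show that a randomized local method attains this bound in root mean square, constant included, with at most $2\pi\sqrt{N+1}$ expected communication rounds. The operators may be arbitrarily heterogeneous. The method also attains the exact optimal bound for every contraction factor. A second, deterministic method has residual at most $2D/(N+1)+13D/R^2$ for any budget of $N$ evaluations per node and $R$ rounds. Lower bounds for arbitrary randomized methods show that the dependence on $N$ is exactly optimal and that the communication costs are optimal up to absolute constants.
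\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan}, the data stay on the devices that produced them, and exchanging a vector with the server costs far more than updating it locally. The devices therefore run several iterations between two exchanges. Often these iterations are not gradient steps: they may come from a splitting scheme, a game or a variational inequality. To treat such cases together, \citet{source} studied local methods for finding a fixed point of
\begin{equation}\label{eq:T}
\T=\frac1M\sum_{i=1}^M\T_i,
\end{equation}
where the operator $\T_i$ on $\RR^d$ is available only at node $i$. Their Theorem~2.6 concerns firmly nonexpansive operators, epochs of at most $H$ iterations, and a relaxation parameter $\lambda\le 1/(8\max(1,H-1))$. It states that the averaged iterates satisfy
\begin{equation}\label{eq:source}
\frac1N\sum_{k=0}^{N-1}\|\hat x^k-\T(\hat x^k)\|^2\le\frac{3D^2}{\lambda N}+36\lambda^2(H-1)^2\sigma^2 .
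\end{equation}
Here $x^\star$ is a fixed point, $D=\|\hat x^0-x^\star\|$, and $\sigma^2=\frac1M\sum_i\|x^\star-\T_i(x^\star)\|^2$ measures heterogeneity. A residual of norm $\varepsilon$ thus costs $\mathcal O(D^2/\varepsilon^2+\sigma D^2/\varepsilon^3)$ rounds. For contractive operators, their Theorems~2.11, 2.14 and~3.2 give linear convergence to a neighborhood of $x^\star$.

Two lines of work improve on these guarantees. The first one accelerates the iteration. Halpern's method has residual at most $2D/(N+1)$ after $N$ evaluations of a nonexpansive operator \citep{lieder,kim}. \citet{parkryu} extended it to contractions and proved exact optimality among deterministic methods. Other methods share these bounds, in particular the dual Halpern method of \citet{yoon24} and its contractive version \citep{yoon26}; its behavior under noise is studied by \citet{yoonloizou}. Applied to \eqref{eq:T}, all these methods communicate after every evaluation, so their guarantee requires of order $D/\varepsilon$ rounds. The accelerated decentralized methods of \citet{nguyen} also communicate at every iteration.

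The second line corrects the drift of the local steps with control variates \citep{scaffold}. ProxSkip \citep{proxskip,randprox} combines them with random communication times. Its extension to variational inequalities by \citet{zhang} is the closest earlier result. For $\mu$-strongly monotone and $1/\ell$-cocoercive operators, it needs $\mathcal O(\frac\ell\mu\log\frac1\varepsilon)$ evaluations and $\mathcal O(\sqrt{\ell/\mu}\log\frac1\varepsilon)$ expected rounds. One can apply it to $\Id-\T_i$ after adding a regularization of order $\varepsilon/D$. This gives a randomized method with $D/\varepsilon$ evaluations and $\sqrt{D/\varepsilon}$ rounds, both up to logarithmic factors. We know of no better guarantee on communication for general nonexpansive operators. It leaves open how much computation must be given up in order to save rounds. We show that none has to be given up.

\subsection{Contributions}

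We propose two local methods for $\chi$-Lipschitz operators, $\chi\le1$. Their guarantees involve neither $\sigma$ nor $M$, and their parameters do not depend on $D$. The benchmark is the optimal single-machine factor of \citet{parkryu},
\begin{equation}\label{eq:eps}
\varepsilon_N(\chi)=\frac{(1+\chi)\chi^N}{1+\chi+\dots+\chi^N},\qquad\text{so that}\qquad\varepsilon_N(1)=\frac2{N+1}.
\end{equation}

The first method is deterministic. With $N$ evaluations per node and $R$ rounds, its residual is at most $2D/(N+1)+13D/R^2$ (Theorem~\ref{th:det}). This replaces the complexity derived from \eqref{eq:source} by $\mathcal O(\sqrt{D/\varepsilon})$ rounds and $\mathcal O(D/\varepsilon)$ evaluations, with no logarithmic factor.

The second method communicates at random times and gives our main result (Theorem~\ref{th:rand}). Its root mean square residual is at most $\varepsilon_N(\chi)D$, and it uses at most $2\pi\sqrt{N+1}+2N\sqrt{1-\chi^2}$ rounds in expectation.

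Finally, we prove matching lower bounds (Theorem~\ref{th:low}). No method beats $\varepsilon_N(\chi)$, attaining it requires of order $\sqrt N+N\sqrt{1-\chi^2}$ rounds, and the order $1/R^2$ cannot be improved by any amount of local computation.

Both methods are built on the dual Halpern iteration, and we borrow from \citet{yoon24,yoon26} the idea of comparing every iterate with the last one. The random averaging and the form of the correction in the second method come from ProxSkip. The new ingredient is a way to offset the whole disagreement between the nodes against the disagreement between their operator values, so that no error term remains.

\subsection{Mathematical Background}

An operator $T$ is $\chi$-Lipschitz if $\|T(x)-T(y)\|\le\chi\|x-y\|$ for all $x,y$, where the norm is Euclidean. It is nonexpansive if this holds with $\chi=1$, and contractive if it holds with $\chi<1$. It is firmly nonexpansive if $2T-\Id$ is nonexpansive. We write $\Fix(T)$ for its set of fixed points, and call $\|x-\T(x)\|$ the residual at $x$. We make only the following assumption.

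\begin{assumption}\label{ass}
Every $\T_i$ is $\chi$-Lipschitz, for some $\chi\in(0,1]$, and $\T$ has a fixed point $x^\star$.
\end{assumption}

A hat denotes an average over the nodes: $\hat a=\frac1M\sum_ia_i$.

\section{An Accelerated Fixed-Point Method with Local Steps}

Our two methods share their local step. Fix a horizon $N\ge1$ and coefficients $1>\beta_0>\dots>\beta_N=0$. For $0\le k\le N-1$, set
\begin{equation}\label{eq:coef}
\lambda_k=\beta_k-\beta_{k+1},\qquad\Lambda_k=\beta_0-\beta_k,\qquad\omega_k=\frac1{\beta_k}-\frac1{\beta_0},\qquad\mu_k=\omega_k-\omega_{k-1}\ \ (k\ge1).
\end{equation}
Node $i$ holds an iterate $x_i^k$ and a memory vector $s_i^k$, starting from $x_i^0=\hat x^0$ and $s_i^0=(1-\beta_0)\hat x^0$. The local step is
\begin{equation}\label{eq:step}
y_i^k=\T_i(x_i^k),\qquad h_i^{k+1}=s_i^k+\beta_ky_i^k,\qquad s_i^{k+1}=s_i^k+\lambda_ky_i^k .
\end{equation}
The methods differ in how they form $x_i^{k+1}$, and in how they correct $s_i^{k+1}$ when they communicate.

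For the deterministic method, fix an integer $R\ge1$ and let
\begin{equation}\label{eq:par1}
\kappa=\frac{13N}{2R^2},\qquad\tau=\frac1{1+\kappa},\qquad n_k=\tau(N-k),\qquad\beta_k=\frac{n_k}{n_k+1},\qquad A_k=\frac{(1-\beta_k)^2}{\beta_k}\ \ (k<N).
\end{equation}
The synchronization times are the distinct values among
\begin{equation}\label{eq:times}
\Big\lceil N\sin^2\frac{j\pi}{2R}\Big\rceil,\qquad j=0,\dots,R .
\end{equation}
An \emph{epoch} is a set of indices $\{t,\dots,l\}$ such that $t$ and $l+1$ are consecutive synchronization times. There are at most $R$ epochs, and Algorithm~\ref{alg1} communicates once at the end of each.

\begin{algorithm}[t]
\caption{Local dual Halpern method}\label{alg1}
\begin{algorithmic}
\STATE \textbf{Input:} $\hat x^0\in\RR^d$, integers $N,R\ge1$; parameters \eqref{eq:coef}, \eqref{eq:par1}, \eqref{eq:times}
\STATE \textbf{Initialize:} $s_i^0\coloneqq(1-\beta_0)\hat x^0$, $u_i\coloneqq0$, $v_i\coloneqq A_0\hat x^0$, for all $i$
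\FOR{each epoch $\{t,\dots,l\}$, in order}
\STATE $\rho\coloneqq\sqrt{\omega_t/\omega_l}$ if $l>t$, and $\rho\coloneqq1$ otherwise
\FOR{$k=t,\dots,l$, at all nodes $i$ in parallel}
\STATE $x_i^k\coloneqq\hat x^t$ if $k=t$, and $x_i^k\coloneqq(1-\rho)\hat x^t+\rho h_i^k$ otherwise
\STATE Perform the local step \eqref{eq:step}
\STATE If $k<N-1$: \ $u_i\coloneqq u_i+\lambda_ky_i^k$ \ and \ $v_i\coloneqq v_i+\mu_{k+1}h_i^{k+1}-\lambda_kx_i^k$
\ENDFOR
\IF{$l<N-1$}
\STATE The server collects the $u_i,v_i$, and broadcasts $\hat u$ and $\hat x^{l+1}\coloneqq\hat v/A_{l+1}$
\STATE Overwrite $s_i^{l+1}\coloneqq(1-\beta_0)\hat x^0+\hat u-(\beta_{l+1}/\Lambda_{l+1})(u_i-\hat u)$, for all $i$
\ELSE
\STATE The server collects the $h_i^N$ and outputs $\hat x^N\coloneqq\hat h^N$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence with nonexpansive operators}

\begin{theorem}[\textbf{Computation versus communication}]\label{th:det}
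Let Assumption~\ref{ass} hold with $\chi=1$. For all integers $N,R\ge1$, Algorithm~\ref{alg1} uses $N$ evaluations per node and at most $R$ rounds, and
\[
\|\hat x^N-\T(\hat x^N)\|\le\Big(\frac2{N+1}+\frac{13}{R^2}\Big)\|\hat x^0-x^\star\| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:det}. Making each term at most $\varepsilon/2$ gives the complexity.

\begin{corollary}
If $D>0$, a residual at most $\varepsilon$ is reached with $N=\lceil4D/\varepsilon\rceil$ evaluations per node and $R=\lceil\sqrt{26D/\varepsilon}\,\rceil$ rounds.
\end{corollary}

\begin{remark}[\textbf{Firmly nonexpansive operators}]
In the setting of \eqref{eq:source}, we can run Algorithm~\ref{alg1} on the operators $2\T_i-\Id$. This halves the bound, so the squared residual of $\T$ is at most $\big(\frac1{N+1}+\frac{13}{2R^2}\big)^2D^2$. With $N\ge R^2$, this is $\mathcal O(D^2/R^4)$. With $R$ rounds, the right-hand side of \eqref{eq:source} is at least of order $D^2/R$, even when $\sigma=0$.
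\end{remark}

\subsection{Linear convergence under an error bound}

Restarts give linear convergence, even if none of the $\T_i$ is contractive.

\begin{corollary}
Let Assumption~\ref{ass} hold with $\chi=1$, and suppose that $\operatorname{dist}(x,\Fix(\T))\le K\|x-\T(x)\|$ for some $K>0$ and all $x$. Then each run of Algorithm~\ref{alg1} with $N=\lceil8K\rceil$ and $R=\lceil\sqrt{52K}\,\rceil$ divides the distance to $\Fix(\T)$ by at least $2$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:det} with the fixed point closest to $\hat x^0$. The final residual is at most $D/(2K)$.
\end{proof}

If the average $\T$ is $\bar\chi$-contractive, one can take $K=1/(1-\bar\chi)$.

\section{A Randomized Method with the Exact Optimal Rate}

Algorithm~\ref{alg1} is asymptotically as fast as the best single-machine method when $R/\sqrt N\to\infty$. Random communication times remove the remaining loss, for every $N$ and $\chi$. Let $q=\chi^2$, and write $[n]=1+q+\dots+q^{n-1}$, with $[0]=0$. Thus $[n]=n$ in the nonexpansive case. Set
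\begin{equation}\label{eq:par2}
\beta_k=\frac{[N-k]}{[N-k+1]},\qquad\eta_k=\sqrt{\frac{[N]}{[k+1]\,[N-k]}},\qquad p_k=\frac{2\eta_k}{1+\eta_k},
\end{equation}
where $\eta_k$ and $p_k$ are defined for $0\le k\le N-1$. Since $[k+1][N-k]\ge[N]$, we have $p_k\in(0,1]$. Also, $p_0=p_{N-1}=1$. In Algorithm~\ref{alg2}, a node keeps two vectors between iterations and sends one vector per round.

\begin{algorithm}[t]
\caption{Randomized dual Halpern method}\label{alg2}
\begin{algorithmic}
\STATE \textbf{Input:} $\hat x^0\in\RR^d$, integer $N\ge1$, $\chi\in(0,1]$; parameters \eqref{eq:coef}, \eqref{eq:par2}
\STATE \textbf{Initialize:} $x_i^0\coloneqq\hat x^0$, $s_i^0\coloneqq(1-\beta_0)\hat x^0$, for all $i$
\FOR{$k=0,\dots,N-1$}
\STATE All nodes perform the local step \eqref{eq:step} in parallel
\STATE Draw one coin, shared by the nodes and independent of the past
\STATE \textbf{with probability} $p_k$ \textbf{do}
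\STATE \quad The server collects the $h_i^{k+1}$ and broadcasts $\hat h^{k+1}$
\STATE \quad $x_i^{k+1}\coloneqq\hat h^{k+1}$ \ and \ $s_i^{k+1}\coloneqq s_i^{k+1}-\eta_k(h_i^{k+1}-\hat h^{k+1})$, for all $i$
\STATE \textbf{otherwise}
\STATE \quad $x_i^{k+1}\coloneqq h_i^{k+1}$, for all $i$
\ENDFOR
\STATE \textbf{Output:} $\hat x^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Exact optimal rate}]\label{th:rand}
Under Assumption~\ref{ass}, for every $N\ge1$, Algorithm~\ref{alg2} uses $N$ evaluations per node and satisfies
\begin{equation}\label{eq:main}
\E\|\hat x^N-\T(\hat x^N)\|^2\le\varepsilon_N(\chi)^2\,\|\hat x^0-x^\star\|^2 .
\end{equation}
Its expected number of rounds is
\begin{equation}\label{eq:rounds}
\sum_{k=0}^{N-1}p_k\le2\pi\sqrt{N+1}+2N\sqrt{1-\chi^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:rand}. For $\chi<1$, the inequality $(1-\chi)\|x-x^\star\|\le\|x-\T(x)\|$ turns \eqref{eq:main} into a linear rate to $x^\star$ itself, with no neighborhood.

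\begin{corollary}
If $\chi<1$, then $\displaystyle\big(\E\|\hat x^N-x^\star\|^2\big)^{1/2}\le\frac{(1+\chi)\chi^N}{1-\chi^{N+1}}\,\|\hat x^0-x^\star\|$.
\end{corollary}

\begin{remark}[\textbf{Comments on Theorem~\ref{th:rand}}]\

\textbf{(1)} If $M=1$, then $\hat x^{k+1}=\hat x^k+\beta_k(\T(\hat x^k)-\T(\hat x^{k-1}))$ for $k\ge1$. We recover the dual Halpern iteration and the bounds of \citet{yoon24,yoon26}.

\textbf{(2)} If $\chi=1$, then $p_k$ is close to $2\sqrt{N/(k(N-k))}$ away from the endpoints. As in \eqref{eq:times}, the rounds follow an arcsine profile: they are frequent at both ends of the run and rare in the middle.

\textbf{(3)} For fixed $\chi<1$ and large $N$, the frequency of communication is of order $\sqrt{1-\chi^2}$. This order is known from ProxSkip and its extensions \citep{proxskip,randprox,zhang}. Their bounds contain the initial error of the control variates, and give no decrease at $\chi=1$. Theorem~\ref{th:rand} gives the exact finite-horizon bound over the whole range of $\chi$.

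\textbf{(4)} Optimality refers to the class in Assumption~\ref{ass}. Subclasses, such as gradient steps on smooth convex functions, can be solved with fewer evaluations.
\end{remark}

\section{Lower Bounds}

We allow arbitrary computations and messages. An \emph{$N$-step method} starts from $\hat x^0=0$ and performs $N$ iterations. In each of them, every node evaluates its own operator at one point. A round may follow any iteration, and it reveals all evaluations made so far to all nodes and to the server. The rule that triggers the rounds is arbitrary. Each query, and the output of the server, is a measurable function of a shared random seed, the past communication times, and the evaluations known to the party concerned. No linear-span condition is imposed.

\begin{theorem}[\textbf{Optimality}]\label{th:low}
Fix $M,N\ge1$ and $\chi\in(0,1]$. Suppose that, in every dimension and for all operators satisfying Assumption~\ref{ass}, an $N$-step method uses at most $R$ rounds in expectation and outputs $x$ with $\E\|x-\T(x)\|^2\le\varepsilon^2\|x^\star\|^2$. Then:

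\noindent(i) $\varepsilon\ge\varepsilon_N(\chi)$.

\noindent(ii) If $M$ is even and $\chi=1$, then $\varepsilon\ge2/(R+2)^2$.

\noindent(iii) If $M$ is even, $N\ge64$ and $\varepsilon=\varepsilon_N(\chi)$, then $R\ge\frac19\big(\sqrt N+N\sqrt{1-\chi^2}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. Part (i) carries the construction of \citet{parkryu} over to our model. Parts (ii) and (iii) split a chain between two groups of nodes, an idea of \citet{arjevani}. Randomized methods are handled by a random embedding, in the manner of \citet{woodworth} and \citet{carmon}.

\begin{corollary}
Let $\chi=1$, let $M$ be even, and let $N,R\ge1$ be integers. The infimum $\mathcal E(N,R)$ of the factors $\varepsilon$ that $N$-step methods can guarantee with at most $R$ expected rounds satisfies
\[
\max\Big\{\frac2{N+1},\frac2{(R+2)^2}\Big\}\le\mathcal E(N,R)\le\frac2{N+1}+\frac{13}{R^2}.
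\]
It equals $\frac2{N+1}$ if $R\ge2\pi\sqrt{N+1}$, and is strictly larger if $R<\sqrt{N+1}-2$.
\end{corollary}

\section{Conclusion}

Distributing a nonexpansive operator over heterogeneous nodes does not change its minimax residual after $N$ evaluations, provided that a constant times $\sqrt N$ rounds are available. This order of communication is necessary. For every other budget, the minimax residual is of order $D(1/N+1/R^2)$, and a deterministic method attains this order.

Our methods need the horizon in advance and assume exact evaluations. We have not determined the best constant in front of $\sqrt N$. We also do not know whether a deterministic method can attain exactly $2D/(N+1)$ with $\mathcal O(\sqrt N)$ rounds.

\clearpage
\appendix
\part*{Supplementary material}

\section{Notations and Basic Facts}

\subsection{Notations}

For a family $a=(a_1,\dots,a_M)$ of vectors, let $\|a\|^2=\frac1M\sum_i\|a_i\|^2$, with the associated inner product. Let $\tilde a=(a_i-\hat a)_i$ be its deviation from the mean.

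Both algorithms have the following form. They perform \eqref{eq:step}, and for $k\le N-2$ they add to $s^{k+1}$ a correction $c^{k+1}$ with $\hat c^{k+1}=0$. The correction is zero when there is no communication. In Algorithm~\ref{alg1}, its mean vanishes because, by induction, $\hat s^{l+1}=(1-\beta_0)\hat x^0+\hat u$ both before and after the overwrite. The output is $\hat x^N=\hat h^N$. We set
\[
y_i^N=\T_i(\hat x^N),\qquad r=\hat x^N-\T(\hat x^N),\qquad w=\hat x^0-\hat x^N,\qquad\Delta=\hat x^N-x^\star,\qquad F(z)=\|z-\hat x^N\|^2 .
\]
We let $\delta^0=0$ and, for $1\le k\le N-1$,
\[
m^k=\frac1{\Lambda_k}\sum_{j<k}\lambda_j\tilde y^j,\qquad\delta^k=\tilde s^k+\beta_km^k .
\]
Thus $m^k$ is a weighted mean of the past deviations of the operator values, and $\delta^k$ is the value that $\tilde h^{k+1}$ would take if $\tilde y^k$ were equal to $m^k$. Finally, for $0\le k\le N-2$,
\[
\theta_k=\frac{\mu_{k+1}}{\omega_{k+1}}=\frac{\beta_0\lambda_k}{\beta_k\Lambda_{k+1}},\qquad G_k=\theta_k\omega_k\|\tilde h^{k+1}-\delta^k\|^2 .
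\]
The second expression of $\theta_k$ follows from $\mu_{k+1}=\lambda_k/(\beta_k\beta_{k+1})$ and $\omega_k=\Lambda_k/(\beta_0\beta_k)$. Note that $\omega_k=(1-\theta_k)\omega_{k+1}$, $\omega_0=0$ and $\theta_0=1$.

\subsection{Basic facts}

We use the decomposition $\|a\|^2=\|\hat a\|^2+\|\tilde a\|^2$, and the identity
\begin{equation}\label{eq:var}
(1-\theta)\|a\|^2+\theta\|b\|^2=\|(1-\theta)a+\theta b\|^2+\theta(1-\theta)\|a-b\|^2 .
\end{equation}
Since $w+\Delta=\hat x^0-x^\star$ and $\Delta-r=\T(\hat x^N)-\T(x^\star)$, we have
\begin{equation}\label{eq:star}
\|w+\Delta\|=D,\qquad\|\Delta-r\|\le\chi\|\Delta\| .
\end{equation}

\subsection{Technical lemmas}

The next three lemmas hold for both algorithms and for every outcome of the coins. The first one is a form of the identity behind the dual Halpern method \citep{yoon24}.

\begin{lemma}\label{lem:mean}
$\displaystyle\sum_{k=0}^{N-1}\lambda_k\|\hat y^k-\hat y^N\|^2=\frac1{\beta_0}\|(1-\beta_0)w-\beta_0r\|^2+\sum_{k=1}^{N-1}\mu_kF(\hat h^k)$.
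\end{lemma}
\begin{proof}
Let $Y_k=\hat y^k-\hat y^N$ and $S_k=\hat s^k+\beta_k\hat y^N-\hat x^N$. Then
\[
S_0=(1-\beta_0)w-\beta_0r,\qquad\hat h^{k+1}-\hat x^N=S_k+\beta_kY_k,\qquad S_{k+1}=S_k+\lambda_kY_k .
\]
For $k\le N-2$, expanding the squares with $\mu_{k+1}=\lambda_k/(\beta_k\beta_{k+1})$ gives
\[
\lambda_k\|Y_k\|^2=\mu_{k+1}\|S_k+\beta_kY_k\|^2+\frac{\|S_k\|^2}{\beta_k}-\frac{\|S_k+\lambda_kY_k\|^2}{\beta_{k+1}} .
\]
For $k=N-1$, we have $\lambda_k=\beta_k$ and $S_k+\beta_kY_k=0$, so that $\lambda_k\|Y_k\|^2=\|S_k\|^2/\beta_k$. The sum over $k$ telescopes.
\end{proof}

The family $\tilde y^N$ depends on all the coins. The second lemma eliminates it before any expectation is taken.

\begin{lemma}\label{lem:dev}
For $0\le k\le N-2$,
\begin{equation}\label{eq:delta}
\delta^{k+1}=(1-\theta_k)\delta^k+\theta_k\tilde h^{k+1}+c^{k+1}.
\end{equation}
Moreover, $\sum_{k=0}^{N-1}\lambda_k\|\tilde y^k-\tilde y^N\|^2\ge\sum_{k=0}^{N-2}G_k$.
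\end{lemma}
\begin{proof}
There is nothing to prove if $N=1$. Since $\tilde s^0=0$ and $m^1=\tilde y^0$, we have $\delta^1=\beta_0\tilde y^0+c^1=\tilde h^1+c^1$, which is \eqref{eq:delta} for $k=0$. For $k\ge1$, let $z=\tilde y^k-m^k$. Then $\tilde h^{k+1}-\delta^k=\beta_kz$ and $m^{k+1}=m^k+(\lambda_k/\Lambda_{k+1})z$. Using $\Lambda_{k+1}+\beta_{k+1}=\beta_0$, we get
\[
\delta^{k+1}-\delta^k-c^{k+1}=\lambda_k\tilde y^k+\beta_{k+1}m^{k+1}-\beta_km^k=\frac{\beta_0\lambda_k}{\Lambda_{k+1}}z=\theta_k(\tilde h^{k+1}-\delta^k).
\]
This proves \eqref{eq:delta}. Next, $G_0=0$, and $G_k=(\lambda_k\Lambda_k/\Lambda_{k+1})\|z\|^2$ for $k\ge1$. So \eqref{eq:var} gives the usual update of a running variance:
\[
\Lambda_k\|m^k-\tilde y^N\|^2+\lambda_k\|\tilde y^k-\tilde y^N\|^2=\Lambda_{k+1}\|m^{k+1}-\tilde y^N\|^2+G_k .
\]
Sum over $1\le k\le N-2$, use $\Lambda_1=\lambda_0$ and $m^1=\tilde y^0$, and discard nonnegative terms.
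\end{proof}

\begin{lemma}\label{lem:master}
We have $\frac1{\beta_0}\|(1-\beta_0)w-\beta_0r\|^2\le\Phi+\Psi$, where
\[
\Phi=\chi^2\sum_{k=0}^{N-1}\lambda_kF(\hat x^k)-\sum_{k=1}^{N-1}\mu_kF(\hat h^k),\qquad\Psi=\chi^2\sum_{k=0}^{N-1}\lambda_k\|\tilde x^k\|^2-\sum_{k=0}^{N-2}G_k .
\]
\end{lemma}
\begin{proof}
Averaging $\|y_i^k-y_i^N\|^2\le\chi^2\|x_i^k-\hat x^N\|^2$ over $i$ gives
\[
\|\hat y^k-\hat y^N\|^2+\|\tilde y^k-\tilde y^N\|^2\le\chi^2\big(F(\hat x^k)+\|\tilde x^k\|^2\big).
\]
Multiply by $\lambda_k$, sum over $k$, and apply Lemmas~\ref{lem:mean} and~\ref{lem:dev}.
\end{proof}

\section{Analysis of Algorithm~\ref{alg1}}\label{app:det}

In this section $\chi=1$. The first lemma is the only place where the choice of the synchronization times matters. The other two bound $\Phi$ and $\Psi$.

\begin{lemma}\label{lem:budget}
In every epoch $\{t,\dots,l\}$, the number $C=A_t-\lambda_t-(1-\rho)\sum_{k=t+1}^l\lambda_k$ is nonnegative.
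\end{lemma}

\begin{lemma}\label{lem:Phi}
$\Phi\le A_0\|w\|^2$.
\end{lemma}

\begin{lemma}\label{lem:Psi}
$\Psi\le0$.
\end{lemma}

The proofs use the following consequences of \eqref{eq:par1}:
\[
A_k=\frac1{n_k}-\frac1{n_k+1},\quad\lambda_k=\frac1{n_{k+1}+1}-\frac1{n_k+1}=\frac\tau{(n_k+1)(n_{k+1}+1)},\quad\mu_k=\frac\tau{n_{k-1}n_k},\quad\omega_k=\frac k{\tau N(N-k)} .
\]
Since $\tau\le1$, they show that $\lambda_k\le\mu_k$ for $1\le k\le N-1$. Since $A_k=1/\beta_k+\beta_k-2$, we also have $A_{k+1}=A_k+\mu_{k+1}-\lambda_k$ for $k\le N-2$.

\subsection{Proof of Lemma~\ref{lem:budget}}

Using $1-\tau=\tau\kappa$ and $n_{l+1}+1=\tau(N-l+\kappa)$, we find
\[
(n_{t+1}+1)\,C=\frac{1-\tau}{n_t}-\frac{(1-\rho)\tau(l-t)}{n_{l+1}+1}=\frac\kappa{N-t}-\frac{(1-\rho)(l-t)}{N-l+\kappa}.
\]
This is positive if $l=t$. Otherwise, let $\phi=\pi/(2R)$, and write $t=N\sin^2a$ and $l=N\sin^2b$ with $0\le a<b<\pi/2$. By \eqref{eq:times}, there is $j<R$ such that $N\sin^2(j\phi)\le t<l<N\sin^2((j+1)\phi)$. Hence $b-a\le\phi$. We have $\rho=\tan a/\tan b$, so that
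\[
1-\rho=\frac{\sin(b-a)}{\sin b\cos a},\qquad l-t=N\sin(b-a)\sin(a+b),\qquad N-t=N\cos^2a .
\]
Let $z=\cos b$. Since $\sin(a+b)\le(\cos a+z)\sin b$ and $\cos a\le z+\phi$,
\[
(1-\rho)(l-t)(N-t)\le N^2\phi^2(z+\phi)(2z+\phi)\le\tfrac52N^2\phi^2\big(z^2+\tfrac52\phi^2\big)\le\kappa(N-l+\kappa).
\]
The second inequality holds because $\frac52(z^2+\frac52\phi^2)-(z+\phi)(2z+\phi)=\frac12(z-3\phi)^2+\frac34\phi^2$. The third uses $N-l=Nz^2$ and $\kappa\ge\frac52N\phi^2$, which follows from $13/2\ge5\pi^2/8$. Therefore $C\ge0$.\qed

\subsection{Proof of Lemma~\ref{lem:Phi}}

Consider an epoch $\{t,\dots,l\}$. For $t<k\le l$ we have $\hat x^k=(1-\rho)\hat x^t+\rho\hat h^k$ with $\rho\in[0,1]$. By convexity of $F$,
\begin{equation}\label{eq:cvx}
\sum_{k=t}^l\lambda_kF(\hat x^k)\le(A_t-C)F(\hat x^t)+\sum_{k=t+1}^l\rho\lambda_kF(\hat h^k).
\end{equation}
If $l<N-1$, the update of the $v_i$ gives
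\[
A_{l+1}\hat x^{l+1}=A_t\hat x^t+\sum_{k=t}^l(\mu_{k+1}\hat h^{k+1}-\lambda_k\hat x^k)=C\hat x^t+\sum_{k=t+1}^l(\mu_k-\rho\lambda_k)\hat h^k+\mu_{l+1}\hat h^{l+1}.
\]
The coefficients on the right are nonnegative, by Lemma~\ref{lem:budget} and $\lambda_k\le\mu_k$. Their sum is $A_{l+1}$. We apply Jensen's inequality to $F$ and add \eqref{eq:cvx}:
\[
\sum_{k=t}^l\lambda_kF(\hat x^k)+A_{l+1}F(\hat x^{l+1})\le A_tF(\hat x^t)+\sum_{k=t+1}^{l+1}\mu_kF(\hat h^k).
\]
For the last epoch, \eqref{eq:cvx} directly gives this inequality without the two terms of index $l+1=N$. Summing over the epochs yields $\Phi\le A_0F(\hat x^0)=A_0\|w\|^2$.\qed

\subsection{Proof of Lemma~\ref{lem:Psi}}

At the start of an epoch $\{t,\dots,l\}$ we have $\tilde x^t=0$ and $\delta^t=0$. Indeed, if $t>0$, the overwrite sets $\tilde s^t=-\beta_tm^t$. Suppose that $l>t$, and let $W=\sum_{k=t+1}^l\mu_k\|\tilde h^k\|^2$. For $t\le k<l$ we have $c^{k+1}=0$, so \eqref{eq:delta} and \eqref{eq:var} give
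\[
\omega_{k+1}\delta^{k+1}=\omega_k\delta^k+\mu_{k+1}\tilde h^{k+1},\qquad G_k=\mu_{k+1}\|\tilde h^{k+1}\|^2+\omega_k\|\delta^k\|^2-\omega_{k+1}\|\delta^{k+1}\|^2 .
\]
The first relation yields $\omega_l\delta^l=\sum_{k=t+1}^l\mu_k\tilde h^k$. By the Cauchy--Schwarz inequality, $\omega_l^2\|\delta^l\|^2\le(\omega_l-\omega_t)W$. Summing the second relation, and using $\tilde x^k=\rho\tilde h^k$ for $t<k\le l$, we get
\[
\sum_{k=t}^{l-1}G_k=W-\omega_l\|\delta^l\|^2\ge\frac{\omega_t}{\omega_l}W=\sum_{k=t+1}^l\mu_k\|\tilde x^k\|^2\ge\sum_{k=t}^l\lambda_k\|\tilde x^k\|^2 .
\]
If $l=t$, the first and last sums are both zero. We sum over the epochs and note that the unused $G_k$ are nonnegative.\qed

\subsection{Proof of Theorem~\ref{th:det}}

Lemmas~\ref{lem:master}, \ref{lem:Phi} and~\ref{lem:Psi} give $\|(1-\beta_0)w-\beta_0r\|^2\le(1-\beta_0)^2\|w\|^2$. This means that $\|w-n_0r\|\le\|w\|$, or $n_0\|r\|^2\le2\langle w,r\rangle$. By \eqref{eq:star}, $\|r\|^2\le2\langle\Delta,r\rangle$. Adding the two inequalities gives $(n_0+1)\|r\|^2\le2D\|r\|$. Hence
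\[
\|r\|\le\frac{2D}{\tau N+1}=\frac{2(1+\kappa)D}{N+1+\kappa}\le\frac{2D}{N+1}+\frac{2\kappa D}N=\Big(\frac2{N+1}+\frac{13}{R^2}\Big)D,
\]
as claimed.\qed

\section{Analysis of Algorithm~\ref{alg2}}\label{app:rand}

For $0\le a\le b$, we have $[a+1][b]-[a][b+1]=q^a[b-a]$. With \eqref{eq:par2} and $n=N-k$, this gives
\[
\lambda_k=\frac{q^{n-1}}{[n][n+1]},\qquad\mu_k=\frac{q^n}{[n][n+1]},\qquad\omega_k=\frac{q^n[k]}{[n][N]} .
\]
Consequently,
\begin{equation}\label{eq:match}
\mu_k=\chi^2\lambda_k\quad(1\le k\le N-1),\qquad\theta_k=\eta_k^2\quad(0\le k\le N-2).
\end{equation}
Let $\E_k$ be the expectation conditional on the coins of iterations $0,\dots,k-1$. These coins determine $\delta^k$, $\tilde h^{k+1}$ and $G_k$. The probabilities $p_k$ are chosen so that the following holds.

\begin{lemma}\label{lem:coin}
For $0\le k\le N-2$,
\[
\E_k\big[\mu_{k+1}\|\tilde x^{k+1}\|^2+\omega_{k+1}\|\delta^{k+1}\|^2\big]\le\omega_k\|\delta^k\|^2+G_k .
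\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:coin}}

We drop the index $k$, and write $h=\tilde h^{k+1}$ and $\delta'=(1-\theta)\delta+\theta h$. By \eqref{eq:delta}, the pair $(\tilde x^{k+1},\delta^{k+1})$ equals $(0,\delta'-\eta h)$ with probability $p$, and $(h,\delta')$ otherwise. Divide the claimed inequality by $\omega_{k+1}$. Since $\eta^2=\theta$ and $p=2\eta/(1+\eta)$, its left-hand side becomes
\[
U=(1-p)\big(\theta\|h\|^2+\|\delta'\|^2\big)+p\|\delta'-\eta h\|^2=\theta\|h\|^2+\|\delta'\|^2-\frac{4\theta}{1+\eta}\langle\delta',h\rangle .
\]
Its right-hand side becomes $U'=(1-\theta)\|\delta\|^2+\theta(1-\theta)\|h-\delta\|^2$. We express $\|\delta'\|^2$ by \eqref{eq:var} and obtain
\begin{align*}
U'-U&=2\theta\Big((1-\theta)\|h-\delta\|^2-\|h\|^2+\frac2{1+\eta}\langle\delta',h\rangle\Big)\\
&=2\theta\Big((1-\eta^2)\|\delta\|^2-2\eta(1-\eta)\langle\delta,h\rangle+\eta^2\,\frac{1-\eta}{1+\eta}\|h\|^2\Big)\\
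&=2\theta\,\frac{1-\eta}{1+\eta}\,\big\|(1+\eta)\delta-\eta h\big\|^2 .
\end{align*}
This is nonnegative because $\eta\le1$.\qed

\subsection{Proof of Theorem~\ref{th:rand}}

\textbf{Residual.} Whatever the coins, $\hat x^k=\hat h^k$ for $k\ge1$. So \eqref{eq:match} gives $\Phi=q\lambda_0\|w\|^2$. Summing Lemma~\ref{lem:coin} over $k$, and using \eqref{eq:match}, $\tilde x^0=0$ and $\omega_0=0$, gives $\E\Psi\le0$.

In the rest of this argument, norms and inner products are those of the Hilbert space of square-integrable random vectors: $\|a\|_2^2=\E\|a\|^2$. We have
\[
\beta_0=\frac{[N]}{[N+1]},\qquad1-\beta_0=\frac{q^N}{[N+1]},\qquad q\lambda_0\beta_0=\frac{q^N}{[N+1]^2}.
\]
Taking expectations in Lemma~\ref{lem:master} therefore yields $\|q^Nw-[N]r\|_2^2\le q^N\|w\|_2^2$. We expand this inequality, use $1-q^N=(1-q)[N]$, and also expand \eqref{eq:star}:
\begin{equation}\label{eq:two}
q^{-N}[N]\,\|r\|_2^2\le2\langle w,r\rangle_2+(1-q)\|w\|_2^2,\qquad\|r\|_2^2\le2\langle\Delta,r\rangle_2-(1-q)\|\Delta\|_2^2 .
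\end{equation}
If $q=1$, their sum gives $(N+1)\|r\|_2^2\le2D\|r\|_2$, which is \eqref{eq:main}. If $q<1$, we multiply both inequalities in \eqref{eq:two} by $1-q$ and complete the squares:
\[
\|r+(1-q)w\|_2\ge\chi^{-N}\|r\|_2,\qquad\|r-(1-q)\Delta\|_2\le\chi\|r\|_2 .
\]
By the triangle inequality, $(\chi^{-N}-\chi)\|r\|_2\le(1-q)\|w+\Delta\|_2=(1-\chi^2)D$. Since $(1-\chi^2)/(\chi^{-N}-\chi)=\varepsilon_N(\chi)$, this proves \eqref{eq:main}.

\textbf{Communication.} We have $[a+b]=[a]+[b]-(1-q)[a][b]$, and $1/[n]=1-q+q^n/[n]\le1-q+1/n$. Hence
\[
\eta_k^2\le\frac{[N+1]}{[k+1][N-k]}=\frac1{[k+1]}+\frac1{[N-k]}-(1-q)\le1-q+\frac{N+1}{(k+1)(N-k)} .
\]
Since $p_k\le2\eta_k$, it follows that
\[
\sum_{k=0}^{N-1}p_k\le2N\sqrt{1-q}+2\sqrt{N+1}\sum_{j=1}^N\frac1{\sqrt{j(N+1-j)}} .
\]
The function $t\mapsto(t(N+1-t))^{-1/2}$ is convex, so its value at $j$ is at most its integral over $[j-\frac12,j+\frac12]$. Its integral over $(0,N+1)$ is $\pi$. This proves \eqref{eq:rounds}.\qed

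\section{Analysis of the Lower Bounds}\label{app:low}

Let $e_0,\dots,e_N$ be the standard basis of $\RR^{N+1}$. Let $E_j$ be the span of $e_0,\dots,e_{j-1}$, with $E_0=\{0\}$. We consider affine maps $z\mapsto L_iz+b_i$ on $\RR^{N+1}$ with $\|L_i\|\le\chi$. We assume that their average $z\mapsto Lz+b$ satisfies $\|L\|<1$ and $b\neq0$, and we set
\[
z^\star=(I-L)^{-1}b,\qquad\varrho_j=\min_{z\in E_j}\|z-Lz-b\|\le\|b\| .
\]

A \emph{pattern} $P\subseteq\{0,\dots,N-1\}$ is the set of iterations followed by a round. It determines which evaluations are known when a query or the output is chosen. A \emph{labeling} of $P$ assigns a level in $\{0,\dots,N\}$ to each query, and a level $J(P)$ in the same set to the output, with the following property. If an evaluation made by node $i$ at level $j$ is known when a query or the output of level $j'$ is chosen, then $j\le j'$ and $L_iE_j+b_i\subseteq E_{j'}$.

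\begin{lemma}\label{lem:embed}
Suppose that every pattern has a labeling with $\varrho_{J(P)}\ge f(|P|)$, where $f$ is convex and nonincreasing on $[0,\infty)$. Then every method as in Theorem~\ref{th:low} satisfies $\varepsilon\|z^\star\|\ge f(R)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:embed}}

Fix $\gamma>0$ and $d>N$. Let $\gamma'=\gamma\sqrt{N+1}$ and $B=2\|b\|/(1-\|L\|)$. Let $V$ be a uniformly random $d\times(N+1)$ matrix with orthonormal columns, independent of the seed. Let $\Pi$ be the projection onto the ball of radius $B$ centered at $0$ in $\RR^d$. Let $\operatorname{soft}$ apply $t\mapsto\operatorname{sign}(t)\max(|t|-\gamma,0)$ to each coordinate. Define
\[
\psi(x)=\operatorname{soft}\big(V^\top\Pi(x)\big),\qquad\T_i(x)=V\big(L_i\psi(x)+b_i\big).
\]
The map $\psi$ is nonexpansive and $\psi(0)=0$. So each $\T_i$ is $\chi$-Lipschitz, and $\T$ is $\|L\|$-contractive. Its fixed point has the form $x^\star=Vz$, with $\|z\|\le\|b\|/(1-\|L\|)\le B$. Thus $z=L\operatorname{soft}(z)+b$. Since $\|\operatorname{soft}(z)-z\|\le\gamma'$, we get
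\begin{equation}\label{eq:radius}
\|x^\star\|\le\|z^\star\|+\frac{\gamma'}{1-\|L\|}.
\end{equation}

For each fixed pattern $P$, define an auxiliary run of the method with the same seed. In this run the rounds are forced to follow $P$. Moreover, when a query $x$ of level $j$ is answered, $\psi(x)$ is replaced by its projection onto $E_j$. By induction and the definition of a labeling, each query or output $x$ of level $j$ in this run depends only on the seed and the first $j$ columns of $V$. Given these, any other column $v$ is uniform on the unit sphere of a subspace of dimension $d-j\ge d-N$. By Markov's inequality,
\[
\mathbb P\big(|\langle v,\Pi(x)\rangle|>\gamma\big)\le\frac{B^2}{\gamma^2(d-N)} .
\]
We take a union bound over the patterns, the $MN+1$ points and the columns. Outside an event of probability at most
\[
\zeta=\frac{2^N(MN+1)(N+1)B^2}{\gamma^2(d-N)},
\]
every point $x$ of level $j$ in every auxiliary run satisfies $\psi(x)\in E_j$. The projections then have no effect. So the actual run coincides with the auxiliary run of its own pattern $P$, and its output $x$ satisfies $\psi(x)\in E_{J(P)}$.

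In that case, if $\|x\|\le B$, then $\|V^\top x-\psi(x)\|\le\gamma'$, and
\[
\|x-\T(x)\|\ge\|V^\top x-L\psi(x)-b\|\ge\varrho_{J(P)}-\gamma' .
\]
If $\|x\|>B$, then $\|x-\T(x)\|\ge(1-\|L\|)B-\|b\|=\|b\|\ge\varrho_{J(P)}$. We average over $V$ and the seed. Since $\E|P|\le R$, Jensen's inequality gives
\[
\E\|x-\T(x)\|\ge\E f(|P|)-\gamma'-\zeta\|b\|\ge f(R)-\gamma'-\zeta\|b\| .
\]
By the guarantee of the method, the left-hand side is at most $\varepsilon$ times the right-hand side of \eqref{eq:radius}. Let $d\to\infty$, and then $\gamma\to0$.\qed

\subsection{Proof of Theorem~\ref{th:low}}

\textbf{Part (i).} Let $\alpha\in(0,\chi)$. All nodes hold the same map, given by
\[
Le_j=\alpha e_{j+1}\ \ (j<N),\qquad Le_N=-\alpha e_0,\qquad b=(1+\alpha^{N+1})e_0 .
\]
Then $z^\star=\sum_j\alpha^je_j$. For any pattern, we obtain a labeling by giving level $k$ to the queries of iteration $k$, and level $N$ to the output. The vector $a=\sum_j\alpha^{N-j}e_j$ is orthogonal to $(I-L)E_N$, so $\varrho_N\ge\langle a,b\rangle/\|a\|$. Lemma~\ref{lem:embed}, with a constant function $f$, gives
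\[
\varepsilon\ge\frac{(1+\alpha^{N+1})\alpha^N}{\sum_{j=0}^N\alpha^{2j}}=\varepsilon_N(\alpha).
\]
Let $\alpha\to\chi$.

\textbf{A chain shared by two groups.} Let $M$ be even and $\alpha\in(-1,1)$. Split the nodes into two groups of equal size, indexed by $g\in\{0,1\}$. The nodes of group $g$ hold
\[
L_{(g)}=\chi\Big(\alpha I+(1-\alpha^2)\sum_{\substack{0\le j<N\\ j\equiv g\ (\mathrm{mod}\ 2)}}e_{j+1}e_j^\top\Big),\qquad b_{(g)}=2g(1-\chi\alpha)e_0 .
\]
The matrix $L_{(g)}/\chi$ is block diagonal, with blocks $(\alpha)$ and $\big(\begin{smallmatrix}\alpha&0\\1-\alpha^2&\alpha\end{smallmatrix}\big)$. The latter has determinant $\alpha^2$ and squared Frobenius norm $1+\alpha^4$, so its singular values are $1$ and $\alpha^2$. Hence $\|L_{(g)}\|\le\chi$. Also, $\|L\|\le|\alpha|+(1-\alpha^2)/2<1$. With the shift $Z=\sum_{j<N}e_{j+1}e_j^\top$, we have
\[
z-Lz-b=(1-\chi\alpha)(z-\nu Zz-e_0),\qquad\nu=\frac{\chi(1-\alpha^2)}{2(1-\chi\alpha)}\in\Big(0,\frac{1+\alpha}2\Big].
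\]
Thus $z^\star=\sum_j\nu^je_j$ and $\|z^\star\|^2\le1/(1-\nu^2)$.

The affine map of group $g$ sends $E_j$ into itself whenever $j\equiv g\pmod2$. To a query made by group $g$ after $n$ rounds, we assign the element of $\{n,n+1\}$ that has the parity of $g$. Together with $J(P)=|P|$, this is a labeling. For $n\le N$, the vector $\sum_{j\le n}\nu^{n-j}e_j$ is orthogonal to $(I-\nu Z)E_n$, and its squared norm is at most $1/(1-\nu^2)$. So $\varrho_n\ge(1-\chi\alpha)\sqrt{1-\nu^2}\,\nu^n$. This lower bound is convex and decreasing in $n$, and Lemma~\ref{lem:embed} gives
\begin{equation}\label{eq:chain}
\varepsilon\ge(1-\chi\alpha)(1-\nu^2)\,\nu^R\qquad\text{for every }\alpha\in(-1,1).
\end{equation}

\textbf{Part (ii).} We may assume $R>0$, since the case $R=0$ follows by a limit. With $\chi=1$ and $\alpha=(R-2)/(R+2)$, we have $\nu=R/(R+2)$, and \eqref{eq:chain} reads
\[
\varepsilon\ge\frac{16}{(R+2)^2}\cdot\frac{R+1}{R+2}\Big(1+\frac2R\Big)^{-R}.
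\]
The inequality $\log(1+t)\le t/\sqrt{1+t}$ for $t\ge0$ gives $R\log(1+\frac2R)\le2\sqrt{1-\frac2{R+2}}\le2-\frac2{R+2}$. Moreover, $\log\frac{R+2}{R+1}\le\frac1{R+1}\le\frac2{R+2}$. Hence $\varepsilon\ge16\exp(-2)/(R+2)^2\ge2/(R+2)^2$.

\textbf{Part (iii).} Let $s=\sqrt{1-\chi^2}$ and $\alpha_*=\chi/(1+s)$. Then $1-\chi\alpha_*=s$ and $1-\alpha_*^2=2s/(1+s)\in[s,2s]$. The difference $\nu-\alpha$ has the sign of $\chi(1+\alpha^2)-2\alpha$, whose smaller root is $\alpha_*$. So $\nu\ge\alpha$ when $\alpha\le\alpha_*$, with equality at $\alpha_*$ if $\chi<1$.

Suppose first that $\chi^N\le1/4$. Then \eqref{eq:chain} with $\alpha=\alpha_*$ gives
\[
s^2\alpha_*^R\le\varepsilon_N(\chi)=\frac{s^2\chi^N}{1-\chi^{N+1}}\le\tfrac43s^2\chi^N\le s^2\chi^{3N/4}.
\]
We also have
\[
\log\frac1\chi=\sum_{j\ge1}\frac{s^{2j}}{2j}\ge\frac s2\sum_{j\ge1}\frac{s^{2j-1}}{2j-1}=\frac s2\log\frac1{\alpha_*}.
\]
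Hence $R\ge\frac38Ns$. Since $Ns^2\ge1-\chi^{2N}\ge\frac{15}{16}$, we have $\sqrt N\le2Ns$. Therefore $R\ge(\sqrt N+Ns)/8$.

Suppose now that $\chi^N>1/4$. Then $Ns^2\le2N\log(1/\chi)<\log16$, so $s\le1.7/\sqrt N$. Let $\alpha=1-4/\sqrt N$. Since $N\ge64$ and $1-\alpha_*\le1-\alpha_*^2\le2s$, we have $\frac12\le\alpha\le\alpha_*$. In \eqref{eq:chain}, we use $1-\chi\alpha\ge1-\alpha$, $\nu\ge\alpha$, and $1-\nu^2\ge1-(\frac{1+\alpha}2)^2\ge\frac34(1-\alpha)$. This gives
\[
\frac{12}N\,\alpha^R\le\varepsilon_N(\chi)\le\frac2N .
\]
By convexity, $4^{\alpha-1}\le\alpha$ on $[\frac12,1]$. So $4^{4R/\sqrt N}\ge6$, and $R\ge0.3\sqrt N$. Since $\sqrt N+Ns\le2.7\sqrt N$, we conclude that $R\ge(\sqrt N+Ns)/9$.\qed

\end{document}
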